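\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mh}{\widehat{M}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Sample Complexity of the Noisy Power Method for\\ Nonparametric $\Hinf$-norm Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time-reversal power method of Wahlberg et al.\ for estimating the $\Hinf$-norm of a stable SISO LTI system, when inputs have at most unit average power and outputs carry white Gaussian noise of variance $\sigma^2$. Tu, Boczar and Recht left its finite-time analysis open, because it appeared to require a singular value gap. We give an analysis that needs no gap, and show that the method is rate-optimal when the norm is read from the geometric mean of its normalization factors. For every exponentially stable system and all sufficiently small $\eps$, a suitably tuned iteration has error $O(\eps)$ with probability $1-\delta$ after $O(p\,\sigma^2\eps^{-2}\log(p/\delta))$ timesteps, where $p$ counts the peaks of the gain with multiplicity. The constants are universal, and up to the dependence on $p$ no algorithm can do better. We also bound the error of the original estimate, which has a noise floor unless the system is all-pass. Finally, running four copies of the iteration gives confidence intervals for the norm of the Toeplitz section, removes the tuning at a logarithmic cost and, with longer experiments, makes time reversal unnecessary.
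\end{abstract}

\section{Introduction}

Robustness tests such as the small-gain theorem ask for one number about a plant $G$, its $\Hinf$-norm $M=\norm{G}_\infty$. Wahlberg et al.~\cite{wahlberg} estimate this number without fitting a model. They reverse each measured output in time, rescale it, and apply it as the next input. In the absence of noise, this is the power method for an $n\times n$ section $T_n$ of the Toeplitz operator of $G$.

Tu, Boczar and Recht~\cite{tbr17} determined how large $n$ must be for $\norm{T_n}$ to approximate $M$. They left open the finite-time behavior of the noisy iteration itself, since the available theory called for a gap between the two largest singular values of $T_n$. The question was raised again in~\cite{tbr18}, where experiments showed the method stalling at a noise floor. Both papers suggest that little is gained over fitting a model.

This paper answers the question, and reaches a more favorable conclusion. No general lower bound on the gap exists: for $G=1+z^{-2}$ and even $n$, every singular value of $T_n$ is double. We therefore track the length of the unnormalized iterate rather than its direction, and estimate $M$ by the rate at which this length grows. The experiments are the same as before. We prove that, in white Gaussian noise and with suitable parameters, the estimate has error $O(\eps)$ with probability $1-\delta$ after
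\[
O\left(\left(\frac{\sigma^2\,nw}{\eps^2}+\frac{nM}{\eps}\right)\log\frac{2+nw}{\delta}\right)
\]
timesteps. Here $\eps\le M/4$, $n$ is any length with $\norm{T_n}\ge M-\eps$, and $w$ measures the width of the frequency band on which the gain is within about $\eps$ of $M$.

Only the time--bandwidth product $nw$ multiplies the leading term. A sharp resonance needs long experiments, but it occupies a proportionally narrow band. For exponentially stable systems the two effects cancel as $\eps\to0$, and $nw$ is bounded by a multiple of the number of peaks. The leading term then involves neither the memory nor the stability radius of $G$, and its dependence on $\sigma$, $\eps$ and $\delta$ matches a lower bound valid for all algorithms.

We go on to analyze the original estimate, and to derive confidence intervals, a tuning-free version, and a version without time reversal. We close by revisiting the comparison with finite impulse response (FIR) identification made in~\cite{tbr17}.

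\section{Related Work}

Power iterations for gain estimation go back to Hjalmarsson~\cite{hjalmarsson}, and time reversal to Wahlberg et al.~\cite{wahlberg}. The closest analysis to ours is that of Rojas et al.~\cite{rojas}, who work in the frequency domain in the limit of long experiments. They find the limiting input spectrum and normalization factor, and show that noise biases the estimate. Our equation~\eqref{eq:secular} is the finite-$n$ counterpart of their fixed-point equation. Their results are asymptotic and do not bound the number of timesteps.

Among other estimators, adaptive input design~\cite{gerencser} treats gain estimation asymptotically within a parametric model, and bandit methods~\cite{muller} search a grid of frequencies. Worst-case lower bounds over FIR filters are proved in~\cite{tbr18}, and finite-time bounds for FIR identification in~\cite{tbpr}.

The noisy power method with bounded perturbations is analyzed in~\cite{hardt,balcan,aguie}. For random perturbations, gap-free guarantees are known for Oja's algorithm~\cite{allenzhu,gu} and for the Gaussian noisy power method~\cite{ene}. These results control the direction of the iterate or its Rayleigh quotient. Theorem~\ref{thm:original} shows that, in our setting, an accurate Rayleigh quotient generally needs more averaging than our estimate does. Second moments of random matrix products are used in a related way in~\cite{jain}.

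Finally, several of our tools are classical. Probabilistic upper bounds from the noiseless power method are due to Dixon~\cite{dixon}; see also~\cite{kw}. The convergence rate of $\norm{T_n}$ is due to B\"ottcher and Grudsky~\cite{bg}. Extrapolating in the noise level is the idea behind~\cite{simex}. The martingale argument in the appendix adapts Khasminskii's lemma and ideas from the theory of BMO martingales~\cite{kazamaki}.

\section{Notation}

Throughout, $G(z)=\sum_{k\ge0}g_kz^{-k}$ is real, nonzero and stable, meaning that $\sum_k|g_k|<\infty$. It is \emph{exponentially stable} if its stability radius is less than one. We write $M=\norm{G}_\infty$ and $T_n=(g_{j-k})_{j,k=0}^{n-1}$. If $J$ reverses the order of the coordinates, then $H=JT_n$ is symmetric and $H^2=T_n^\T T_n$. The symbols $\xi,\xi_1,\xi_2,\dots$ denote independent standard Gaussian vectors, and $C,c$ denote positive universal constants that may change from line to line.

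An \emph{experiment} of length $n$ starts from rest, applies $u\in\R^n$ with $\norm{u}^2\le n$, and returns $T_nu+\sigma\xi$, where $\sigma>0$. It costs $n$ timesteps.

The \emph{power iteration} with parameters $(n,m,K)$ draws $x_0\sim N(0,I_n)$ and sets $u_0=\sqrt n\,x_0/\norm{x_0}$. At step $k$ it applies $u_{k-1}$ in $m$ experiments, averages the outputs and reverses time:
\[
y_k=Hu_{k-1}+\frac{\sigma}{\sqrt m}\,\xi_k,\qquad a_k=\frac{\norm{y_k}}{\sqrt n},\qquad u_k=\frac{y_k}{a_k}.
\]
After $K$ steps, or $nmK$ timesteps, we report
\[
\Mh=\big(\norm{x_0}\,a_1a_2\cdots a_K\big)^{1/K}.
\]
The vectors $x_k=\norm{x_0}a_1\cdots a_k\,u_k/\sqrt n$ obey the recursion
\begin{equation}\label{eq:rec}
x_0\sim N(0,I_d),\qquad x_k=Ax_{k-1}+\tau R_{k-1}\xi_k,\qquad R_k:=\norm{x_k},
\end{equation}
with $d=n$, $A=H$ and $\tau^2=\sigma^2/(mn)$, and we have $\Mh=R_K^{1/K}$. Our lemmas concern~\eqref{eq:rec} for a general real $d\times d$ matrix $A$ and any $\tau>0$. For $\nu$ larger than the spectral radius of $A$, put
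\[
P_\nu=\sum_{k\ge0}\nu^{-2k-2}(A^k)^\T A^k,\qquad\text{so that}\qquad A^\T P_\nu A=\nu^2P_\nu-I.
\]
When $A$ is symmetric, $P_\nu=(\nu^2I-A^2)^{-1}$. In that case we write $h=\norm{A}$ and let $\mu$ be the unique number larger than $h$ with
\begin{equation}\label{eq:secular}
\tau^2\tr(\mu^2I-A^2)^{-1}=1.
\end{equation}

\section{Results}

Define the \emph{bandwidth} of $G$ at level $\eps$ by
\[
w=w(\eps)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\eps}{\eps+M-|G(e^{\ii\theta})|}\,d\theta\ \in(0,1].
\]

\begin{thm}\label{thm:main}
\textbf{(Main Result.)} Let $G$ be stable, $0<\eps\le M/4$ and $0<\delta\le1/2$. Suppose that
\[
\norm{T_n}\ge M-\eps,\qquad m\ge\frac{2\sigma^2w}{M\eps},\qquad K\ge\frac M\eps\log\frac{2+nw}{\delta}.
\]
Then $|\Mh-M|\le C\eps$ with probability at least $1-\delta$. With the smallest such integers $m$ and $K$, the number of timesteps is at most
\[
\left(\frac{4\sigma^2\,nw}{\eps^2}+\frac{2nM}{\eps}\right)\log\frac{2+nw}{\delta}.
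\]
\end{thm}

The three conditions control truncation, noise and the initial transient, respectively. The main theorem of~\cite{tbr17} supplies an explicit $n$ that satisfies the first.

To evaluate the product $nw$, let $G$ be exponentially stable. If $|G|$ is not constant on the unit circle, then $M-|G(e^{\ii\theta})|$ has finitely many zeros $\theta_i\in[0,2\pi)$, of even orders $2\alpha_i$. We set $p=\sum_i\alpha_i$. Otherwise $G$ is all-pass, hence rational, and we let $p$ be its order plus one. A system whose gain peaks only at $\pm\theta_1$, with nonzero curvature, has $p\le2$ whatever its order.

\begin{cor}\label{cor:rate}
Let $G$ be exponentially stable. There is an $\eps_0=\eps_0(G,\sigma)>0$ such that, for all $\eps\le\eps_0$ and $\delta\le1/2$, some choice of $(n,m,K)$ gives $|\Mh-M|\le C\eps$ with probability at least $1-\delta$, using at most
\[
\frac{21\,p\,\sigma^2}{\eps^2}\log\frac{7p}{\delta}
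\]
timesteps.
\end{cor}

\subsection{Proof of Theorem~\ref{thm:main}}

The main step is to show that $R_K$ cannot grow much more slowly than $\mu^K$. The difficulty is that noise may repeatedly cancel the component of the iterate along the top eigenvector.

\begin{lem}\label{lem:growth}
Let $A$ be symmetric and put $\zeta=1-h^2/\mu^2$. For all $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_K\ge\mu^K\exp\big(-C\zeta K-C\log(2/\delta)\big).
\]
\end{lem}

The proof is in the appendix. For the opposite inequality, a second moment suffices.

\begin{lem}\label{lem:second}
Let $\nu$ exceed the spectral radius of $A$.
\begin{enumerate}
\item If $\tau^2\tr P_\nu\le1/2$, then $\E R_K^2\le2\nu^{2K+2}\tr P_\nu$.
\item If in addition $A$ is symmetric, then $\mu<\nu$ and $\E R_K^2\le2\nu^{2K+2}\tr P_\nu/(K+1)$.
\item For every symmetric $A$ and every $\tau$, $\E R_K^2\le d\mu^{2K}$.
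\end{enumerate}
\end{lem}
\begin{proof}
Let $V_k=x_k^\T P_\nu x_k$ and $F_k=\E R_k^2$. Then $\E V_{k+1}=\nu^2\E V_k-(1-\tau^2\tr P_\nu)F_k$ and $\E V_0=\tr P_\nu$. Dividing by $\nu^{2k+2}$ and summing gives
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\nu^{-2k-2}F_k\le2\tr P_\nu,
\end{equation}
which proves the first claim.

Now let $A$ be symmetric, with eigenvalues $\lambda_l$. We have $\E[R_k^2\mid x_0]=x_0^\T Q_kx_0$, where
\begin{equation}\label{eq:Q}
Q_0=I,\qquad Q_{k+1}=AQ_kA+\tau^2(\tr Q_k)I.
\end{equation}
In an eigenbasis of $A$, the matrix $Q_k$ is diagonal with diagonal $D^k\one$, where
\[
D=\operatorname{diag}(\lambda_l^2)+\tau^2\one\one^\T\succeq0.
\]
Thus $F_k=\one^\T D^k\one$. By~\eqref{eq:secular}, the positive vector with entries $(\mu^2-\lambda_l^2)^{-1}$ is an eigenvector of $D$ with eigenvalue $\mu^2$. The Perron--Frobenius theorem gives $\norm{D}=\mu^2$, and the third claim follows. If $\tau^2\tr P_\nu\le1/2$, then $\mu<\nu$, so the terms of~\eqref{eq:sum} are nonincreasing. This proves the second claim.
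\end{proof}

The Toeplitz structure enters through a trace inequality of Berezin--Lieb type.

\begin{lem}\label{lem:trace}
Let $\nu=M+\eps$. Both for $A=H$ and for $A=T_n$,
\[
\tr P_\nu\le\frac n{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{\nu^2-|G(e^{\ii\theta})|^2}\le\frac{nw}{\nu\eps}.
\]
\end{lem}
\begin{proof}
The second inequality follows from $\nu^2-|G|^2\ge\nu(\nu-|G|)$.

For $A=H$, let $W$ be the $n\times n$ Toeplitz matrix with symbol $|G|^2$. Since $u^\T Wu=\norm{g*u}^2\ge\norm{T_nu}^2$, we have $H^2\preceq W$ and hence $\tr P_\nu\le\tr(\nu^2I-W)^{-1}$. Let $\phi_1,\dots,\phi_n$ be orthonormal eigenvectors of $W$, with Fourier transforms $\hat\phi_l$. The $l$-th eigenvalue is the average of $|G|^2$ under the probability measure $|\hat\phi_l|^2d\theta/2\pi$. Apply Jensen's inequality to $t\mapsto(\nu^2-t)^{-1}$, and sum using $\sum_l|\hat\phi_l(\theta)|^2=n$.

For $A=T_n$, the matrix $T_n^k$ is the section of $G^k$. Hence $\norm{T_n^k}_F^2\le\frac n{2\pi}\int|G|^{2k}\,d\theta$, and it remains to sum over $k$.
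\end{proof}

We now combine the three lemmas, with $A=H$ and $\nu=M+\eps$. By Lemma~\ref{lem:trace} and the condition on $m$, we have $\tau^2\tr P_\nu\le\sigma^2w/(m\nu\eps)\le1/2$. Therefore
\begin{equation}\label{eq:sandwich}
M-\eps\le h<\mu<M+\eps.
\end{equation}
Since $K+1\ge\nu/\eps$, Lemma~\ref{lem:second} gives $\E R_K^2\le2nw\,\nu^{2K}$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\Mh\le\nu\,(4nw/\delta)^{1/(2K)}\le\nu e^{\eps/M}\le M+3\eps.
\]
Next, \eqref{eq:sandwich} gives $\zeta\le4\eps/M$. By Lemma~\ref{lem:growth}, with probability at least $1-\delta/2$,
\[
\Mh\ge(M-\eps)e^{-C\eps/M}\ge M-C\eps.
\]
Finally, the smallest admissible $m$ and $K$ satisfy $m\le1+2\sigma^2w/(M\eps)$ and $K\le2(M/\eps)\log((2+nw)/\delta)$. Multiplying by $n$ gives the number of timesteps. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

The corollary follows from Theorem~\ref{thm:main} and the next lemma, because the term $nM/\eps=O(\eps^{-3/2})$ is then of lower order.

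\begin{lem}\label{lem:tb}
Let $G$ be exponentially stable. For all sufficiently small $\eps$ there is an $n=O(\eps^{-1/2})$ with $\norm{T_n}\ge M-\eps$ and $nw\le5p$. The threshold on $\eps$ and the constant in $O(\cdot)$ depend only on $G$.
\end{lem}
\begin{proof}
Suppose first that $G$ is all-pass. Then $G(z)=\pm Mz^{-(p-1)}f(1/z)/f(z)$ for an FIR filter $f$ of length $p$. The input $f$ produces $\pm M$ times its own reversal. Hence $\norm{T_p}=M$, and $n=p$ works.

Otherwise, near $\theta_i$ we have $M-|G|=(c_i+o(1))(\theta-\theta_i)^{2\alpha_i}$ with $c_i>0$. Put $\ell_i=(\eps/c_i)^{1/(2\alpha_i)}$, and number the peaks so that $\ell_1$ is largest for all small $\eps$. Then $\alpha:=\alpha_1$ is the largest of the $\alpha_i$. Integrating separately near each peak gives
\begin{equation}\label{eq:w}
w\le\sum_i\frac{\ell_i}{2\pi}\int_\R\frac{dt}{1+t^{2\alpha_i}/2}+O(\eps)\le\frac3\pi\sum_i\ell_i+O(\eps).
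\end{equation}

Next we bound the truncation error, keeping track of the constant in the rate $n^{-2\alpha}$ of~\cite{bg}. The function $\sin^\alpha(\pi t)$ lies in the Sobolev space $H_0^\alpha(0,1)$. It is a combination of the orthonormal functions $e^{\ii\pi(\alpha-2j)t}$ with $0\le j\le\alpha$, so its $\alpha$-th derivative has at most $(\pi\alpha)^\alpha$ times its $L^2$ norm. By density, there is a nonzero $\varphi\in C_c^\infty(0,1)$ with $\norm{\varphi^{(\alpha)}}_2\le(4\alpha)^\alpha\norm{\varphi}_2$.

Let $\varphi_n$ be the sequence $\varphi(t/n)$, $t\in\mathbb Z$, and let $\nabla$ be the difference operator. For fixed $j$ we have $\norm{\nabla^j\varphi_n}^2=n^{1-2j}(\norm{\varphi^{(j)}}_2^2+o(1))$ as $n\to\infty$. Write
\[
M^2-|G(e^{\ii(\theta_1+\theta)})|^2=|1-e^{\ii\theta}|^{2\alpha}\psi(\theta),
\]
where $\psi$ is continuous and $\psi(0)=2Mc_1$. The test vector $u_t=\varphi(t/n)e^{\ii\theta_1t}$ satisfies
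\[
M^2\norm{u}^2-\norm{g*u}^2=\frac1{2\pi}\int_{-\pi}^\pi\psi\,\big|\widehat{\nabla^\alpha\varphi_n}\big|^2d\theta=(2Mc_1+o(1))\norm{\nabla^\alpha\varphi_n}^2.
\]
The last step holds because $\norm{\nabla^{\alpha+1}\varphi_n}/\norm{\nabla^\alpha\varphi_n}\to0$, so that the spectrum of $\nabla^\alpha\varphi_n$ concentrates at zero. Since $\varphi$ vanishes near $1$, the part of $g*u$ at times $t\ge n$ is exponentially small in $n$. A real matrix has the same norm on real and on complex vectors, and so
\[
M-\norm{T_n}\le(c_1+o(1))(4\alpha/n)^{2\alpha}.
\]
Thus $n=\lceil5\alpha/\ell_1\rceil$ gives $\norm{T_n}\ge M-\eps$ for small $\eps$. Peaks with $\alpha_i<\alpha$ have $\ell_i=o(\ell_1)$, and at most $p/\alpha$ peaks have $\alpha_i=\alpha$. Hence~\eqref{eq:w} gives $nw\le15p/\pi+o(1)\le5p$.
\end{proof}

\subsection{Optimality of Theorem~\ref{thm:main}}

The dependence of Corollary~\ref{cor:rate} on $\sigma$, $\eps$ and $\delta$ cannot be improved, even by an algorithm that knows $G$ up to a scale factor.

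\begin{prop}\label{prop:lower}
Let $G$ be stable. Suppose that an algorithm performs adaptive experiments of total length at most $N$, and estimates the norm within $\eps$ with probability at least $1-\delta$, both for $G$ and for $(1+3\eps/M)G$. Then
\[
N\ge\frac{2\sigma^2}{9\eps^2}\log\frac1{4\delta}.
\]
\end{prop}
\begin{proof}
On an input $u$, the two mean outputs differ by at most $3\eps\norm{u}$. The total input energy is at most $N$, so by the chain rule the two laws of the data have divergence $\mathrm{KL}\le9\eps^2N/(2\sigma^2)$. The estimate yields a test whose two error probabilities sum to at most $2\delta$. For any test this sum is at least $\frac12e^{-\mathrm{KL}}$~\cite[Chapter 2]{tsybakov}.
\end{proof}

The comparison is a fair one. If $(n,m,K)$ satisfies the hypotheses of Theorem~\ref{thm:main} for $(G,\eps)$, then it also does for $(\lambda G,\lambda\eps)$ with any $\lambda\ge1$.

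The bandwidth also measures correctly how much averaging is needed. We show this with a second growth bound, which is proved in the appendix and used again below.

\begin{lem}\label{lem:anytime}
Let $A$ be any square matrix and let $\nu>0$. Suppose that a nonzero $P\succeq0$ satisfies $\tr P\ge3\norm{P}$ and
\[
A^\T PA+\tau^2(\tr P-3\norm{P})\,I\succeq\nu^2P.
\]
Then, with probability at least $1-\delta$, we have $R_k\ge\delta\nu^k$ for all $k\ge0$.
\end{lem}

Take $A=H$, $\nu=M+\eps$ and $P=P_\nu$. The Avram--Parter theorem~\cite{bs} states that $\frac1n\tr f(T_n^\T T_n)\to\frac1{2\pi}\int f(|G|^2)\,d\theta$ for continuous $f$. Hence $\frac1n\tr P_\nu$ tends to a limit of at least $w/(2\nu\eps)$, while $\norm{P_\nu}$ stays bounded. If $m<\sigma^2w/(2\nu\eps)$, then $\tau^2(\tr P_\nu-3\norm{P_\nu})\ge1$ for all large $n$. The lemma then gives $\liminf_{K\to\infty}\Mh\ge M+\eps$ almost surely. For long experiments, the condition on $m$ is therefore necessary up to a constant factor.

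\subsection{The original estimate}

The estimate used in~\cite{wahlberg,rojas} correlates an input with the output two steps later. In our notation, it estimates $M^2$ by $b_K=a_{K+1}\ip{u_K}{y_{K+2}}/n$.

\begin{thm}\label{thm:original}
Let $G,\eps,\delta,n,m$ be as in Theorem~\ref{thm:main}, and let $K\ge M/\eps$. With probability at least $1-\delta$,
\[
|b_K-M^2|\le\delta^{-C}\left(\frac{\sigma^2}m+\frac{M\sigma}{\sqrt{mn}}+M\eps\log\frac{nM}\eps\right).
\]
Conversely, for every stable $G$ and all $n,m,K\ge1$,
\[
M^2-\E b_K\ge\frac2\pi\,\big(M^2-\norm{g}_2^2\big)\,\frac{\sigma^2}{mM^2+\sigma^2}.
\]
\end{thm}

Unless $G$ is all-pass, $\norm{g}_2<M$, and the second bound is a noise floor that no choice of $n$ or $K$ removes. Lowering it to $M\eps$ requires $m$ of order $\sigma^2/(M\eps)$. Theorem~\ref{thm:main} needs only a fraction $w$ of this, and $w$ is of order $\sqrt\eps$ when the peaks have nonzero curvature.

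\begin{proof}
Let $e_k=x_k/R_k$. Two steps of~\eqref{eq:rec} give
\[
b_K=\frac{\ip{x_K}{x_{K+2}}}{R_K^2}=\norm{He_K}^2+\tau\ip{He_K}{\xi_{K+1}}+\tau a_{K+1}\ip{e_K}{\xi_{K+2}}.
\]
The sum of the last two terms has mean zero and variance at most $\tau^2(2M^2+\sigma^2/m)$. We show in the appendix that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:last}
0\le h^2-\norm{He_K}^2\le\delta^{-C}\left(\frac{\sigma^2}m+M\eps\log\frac{nM}\eps\right).
\end{equation}
The first claim follows from Chebyshev's inequality and $0\le M^2-h^2\le2M\eps$.

For the second claim, let $B=(M^2I-H^2)^{1/2}$ and $y=He_{K-1}+\tau\xi_K$, so that $e_K=y/\norm{y}$. By the Cauchy--Schwarz inequality,
\[
M^2-\E b_K=\E\frac{\norm{By}^2}{\norm{y}^2}\ge\frac{(\E\norm{By})^2}{\E\norm{y}^2}.
\]
The denominator is at most $M^2+\sigma^2/m$. By symmetry of $\xi_K$ and convexity of the norm, $\E\norm{By}\ge\tau\E\norm{B\xi}\ge\tau\sqrt{2/\pi}\,\norm{B}_F$. Finally, $\norm{B}_F^2=nM^2-\norm{T_n}_F^2\ge n(M^2-\norm{g}_2^2)$.
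\end{proof}

\subsection{Confidence intervals and tuning}

The \emph{four-copy iteration} is the power iteration run on vectors in $\R^{4n}$. It starts from $x_0\sim N(0,I_{4n})$, and its inputs are normalized to $\norm{u_k}^2=n$. Each of the four blocks of $u_k$ is applied in its own $m$ experiments, so a run costs $4nmK$ timesteps. It obeys~\eqref{eq:rec} with $A=I_4\otimes H$ and the same $\tau$. The repeated eigenvalues make Lemma~\ref{lem:anytime} available at every noise level.

Run this iteration with parameters $(n,8m,K)$ and with parameters $(n,m,K)$, obtaining $\Mh_1$ and $\Mh_2$. With $\gamma=(16n/\delta)^{1/K}$, set
\[
\overline M=\gamma\Mh_1,\qquad\underline M=\big(2\gamma^{-2}\Mh_1^2-\gamma^2\Mh_2^2\big)_+^{1/2}.
\]
Neither quantity uses $\sigma$ or any knowledge of $G$.

\begin{thm}\label{thm:ci}
For every stable $G$ and all $n,m,K\ge1$, with probability at least $1-\delta$,
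\[
\underline M\le\norm{T_n}\le\overline M.
\]
If moreover $\eps\le M/4$, $\norm{T_n}\ge M-\eps$, $m\ge4\sigma^2w/(M\eps)$ and $K\ge(M/\eps)\log(16n/\delta)$, then on the same event both endpoints are within $C\eps$ of $M$.
\end{thm}
\begin{proof}
Let $\mu(t)$ solve~\eqref{eq:secular} for the matrix $H$ with $\tau^2=t$, and consider a four-copy run with $\tau^2=t$. The solution of~\eqref{eq:secular} for $I_4\otimes H$ is $\mu(4t)$. By Lemma~\ref{lem:second} and Markov's inequality, $\Mh\le\gamma\mu(4t)$ with probability at least $1-\delta/4$. The matrix $P=I_4\otimes(\mu(t)^2I-H^2)^{-1}$ has $\tr P-3\norm{P}\ge\frac14\tr P=1/t$. By Lemma~\ref{lem:anytime}, $\Mh\ge\mu(t)/\gamma$ with probability at least $1-\delta/4$.

Now put $t=\sigma^2/(8mn)$. With probability at least $1-\delta$,
\[
\mu(t)/\gamma\le\Mh_1\le\gamma\mu(4t),\qquad\mu(8t)/\gamma\le\Mh_2\le\gamma\mu(32t).
\]
In particular $\overline M\ge\mu(t)\ge h$. The ratio
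\[
\frac{\mu(t)^2-h^2}{t}=\sum_l\frac{\mu(t)^2-h^2}{\mu(t)^2-\lambda_l^2}
\]
is nondecreasing in $t$, since $\mu(t)$ is increasing. Hence $2\mu(4t)^2-\mu(8t)^2\le h^2$, and so $\underline M\le h$.

Under the additional conditions, Lemma~\ref{lem:trace} gives $\mu(32t)\le M+\eps$, and we have $\gamma\le e^{\eps/M}$. Therefore $\overline M\le\gamma^2(M+\eps)\le M+C\eps$, and
\[
\underline M^2\ge2\gamma^{-4}(M-\eps)^2-\gamma^4(M+\eps)^2\ge M^2-CM\eps.\qedhere
\]
\end{proof}

Given the prior information assumed in~\cite{tbr17}, adding the truncation bound of that paper to $\overline M$ yields an upper confidence bound on $M$, as the small-gain theorem requires. The lower endpoint is a valid bound on $M$ for all parameters, which lets us search over them.

\begin{cor}\label{cor:free}
There is an estimator that uses at most $N$ timesteps, is given only $N$ and $\delta\le1/2$, and has the following property. For every exponentially stable $G$ and all $N\ge N_0(G,\sigma,\delta)$, with probability at least $1-\delta$ its output lies between $M-C\sigma\sqrt{p\log^3(N/\delta)/N}$ and $M$.
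\end{cor}
\begin{proof}
There are $q=(1+\lfloor\log_2N\rfloor)^2$ pairs $(n,m)$ of powers of two not exceeding $N$. For each pair, compute $\underline M$ with $K=\lfloor N/(36nmq)\rfloor$ and confidence parameter $\delta/q$, taking $\underline M=0$ if $K=0$. Output the largest value. This uses at most $N$ timesteps, and with probability at least $1-\delta$ the events of Theorem~\ref{thm:ci} all occur. The output is then at most $M$.

Let $\eps^2=7200\,qp\sigma^2\log(16Nq/\delta)/N$. Round the length from Lemma~\ref{lem:tb}, and the number $4\sigma^2w/(M\eps)$, up to powers of two $n,m\ge1$. For large $N$ this pair is in the list, and
\[
nm\le n+\frac{80p\sigma^2}{M\eps}\le\frac{100p\sigma^2}{M\eps}.
\]
Hence its $K$ is at least $(M/\eps)\log(16nq/\delta)$, and its $\underline M$ is at least $M-C\eps$.
\end{proof}

\subsection{Removing the time reversal}

The matrix $T_n$ is triangular. Without time reversal and without noise, the iterates therefore grow at the asymptotic rate $|g_0|$, which is zero for a strictly proper system. Noise changes this, because it keeps exciting the transient growth of the powers of $T_n$.

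\begin{thm}\label{thm:norev}
Suppose that $\Lambda=\sum_kk|g_k|$ is finite, and let $0<\eps\le M/4$ and $0<\delta\le1/2$. Run the four-copy iteration without reversing the outputs, with
\[
m\ge\frac{8\sigma^2w}{M\eps},\qquad n\ge\frac{12\Lambda}{\eps}\log\Big(2+\frac{2M\sqrt{mn}}\sigma\Big),\qquad K\ge\frac M\eps\log\frac{nM}{\eps\delta}.
\]
Then $|\Mh-M|\le C\eps$ with probability at least $1-\delta$.
\end{thm}

The price is an experiment length of order $\eps^{-1}\log(1/\eps)$ in place of $\eps^{-1/2}$.

\begin{proof}
Here $A=I_4\otimes T_n$. Lemmas~\ref{lem:second} and~\ref{lem:trace} give $\E R_K^2\le10n(M/\eps)(M+\eps)^{2K}$. Hence $\Mh\le M+C\eps$ with probability at least $1-\delta/2$.

For the lower bound, let $j=\lceil(M/\eps)\log(2+2M/\tau)\rceil$, so that $n\ge6\Lambda j/M$. We claim that $\norm{T_n^j}\ge M^j/2$. This is clear if $\Lambda=0$. Otherwise let $f(z)=\sum_kg_kz^k$, choose $z_0$ on the unit circle with $|f(z_0)|=M$, and put $z=e^{-M/(4\Lambda j)}z_0$. Then $|f(z)|\ge M(1-1/(4j))$ and $|z|^n\le1/4$. The vector $v=(1,z,z^2,\dots)$ is an eigenvector of the transposed infinite Toeplitz matrix, with eigenvalue $f(z)$. That matrix has norm $M$ and acts as $T_n^\T$ on sequences supported in the first $n$ coordinates. Truncating $v$ to these coordinates changes it by $|z|^n\norm{v}$. Hence
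\[
\norm{T_n^j}\ge|f(z)|^j-M^j|z|^n\ge M^j/2.
\]

Now let $\nu=M-\eps$ and $P=I_4\otimes\sum_{i=0}^j\nu^{-2i-2}(T_n^i)^\T T_n^i$. Then $A^\T PA\succeq\nu^2P-I$, and
\[
\tr P-3\norm{P}\ge\norm{P}\ge\frac{M^{2j}}{4\nu^{2j+2}}\ge\frac{e^{2j\eps/M}}{4M^2}\ge\frac1{\tau^2}.
\]
By Lemma~\ref{lem:anytime}, $\Mh\ge(\delta/2)^{1/K}\nu\ge M-C\eps$ with probability at least $1-\delta/2$.
\end{proof}

\section{Comparison to FIR Identification}

Let $G$ be an FIR filter of length $r$. For any fixed inputs of total length $N$, the least-squares estimate $\widehat g$ has covariance $\sigma^2\Phi^{-1}$, where the $r\times r$ Gram matrix $\Phi$ has diagonal entries at most $N$. Hence
\[
\E\norm{\widehat G-G}_\infty^2\ge\E\norm{\widehat g-g}_2^2\ge r\sigma^2/N.
\]
Identification to root-mean-square error $\eps$ therefore takes at least $r\sigma^2/\eps^2$ timesteps. If $G$ has a single resonance with nonzero curvature, Corollary~\ref{cor:rate} estimates its norm with constant probability in $O(\sigma^2/\eps^2)$ timesteps, once $\eps$ is small. The power method is then cheaper by a factor of order $r$.

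This is consistent with the example $G=a+az^{-1}$ of~\cite{tbr17}, for which the power method is arbitrarily worse as $a\to\infty$. For small $\eps/a$, Theorem~\ref{thm:main} bounds the cost of that example, at constant confidence, by $O(\sigma^2/\eps^2+(a/\eps)^{3/2})$. The effect observed in~\cite{tbr17} belongs to the second term, which does not involve the noise. Nor do our results conflict with the worst-case lower bound of~\cite{tbr18}. Its hard instances hide a peak of height comparable to $\eps$ in a flat response, so that $w$ is of constant order.

We note that~\cite{tbr17} normalizes inputs to unit energy rather than unit power. In that model one replaces $\sigma^2$ by $n\sigma^2$. Corollary~\ref{cor:rate} and the least-squares bound above then count experiments instead of timesteps.

\section{Conclusion}

We have given a finite-time analysis of the noisy power method for $\Hinf$-norm estimation that makes no assumption on the singular value gap. When the norm is read from the growth of the iterates, the cost is governed by a time--bandwidth product. For each exponentially stable system, this cost is optimal as $\eps\to0$ up to a factor depending only on the number of peaks.

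Several restrictions remain. We assume white Gaussian noise, and do not count the time needed to return the system to rest. The constant in Lemma~\ref{lem:growth} is very large as proved, although the intervals of Theorem~\ref{thm:ci} involve only small explicit constants. We have not shown that the dependence on $p$, the logarithms in Corollary~\ref{cor:free}, or the polynomial dependence on $1/\delta$ in Theorem~\ref{thm:original} are necessary.

\appendix
\setcounter{section}{1}
\setcounter{thm}{0}
\section*{Appendix: Proofs of Lemmas~\ref{lem:growth} and~\ref{lem:anytime} and of~\eqref{eq:last}}

We begin with moment bounds for a single step of the recursion.

\begin{prop}\label{prop:gauss}
Let $Y=\norm{a+B\xi}^2$ with $B\succeq0$ nonzero. Put $\kappa=\norm{B}^2$ and $f=\tr B^2$.
\begin{enumerate}
\item If $f\ge3\kappa$, then $\E Y^{-1/2}\le(\E Y-3\kappa)^{-1/2}$ and $\E Y^{-1/2}\le\kappa^{-1/2}$.
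\item If $\E Y=1$, then $\E Y^2\le e^{4\kappa}$ and $\E Y^{-1/4}\le e^{C\kappa}$.
\end{enumerate}
\end{prop}
\begin{proof}
Work in an eigenbasis of $B^2$, with eigenvalues $\beta_l\le\kappa$. By concavity of the logarithm,
\[
\E e^{-tY}=\prod_l\frac{e^{-ta_l^2/(1+2t\beta_l)}}{\sqrt{1+2t\beta_l}}\le(1+2t\kappa)^{-f/(2\kappa)}e^{-t\norm{a}^2/(1+2t\kappa)}.
\]
Insert this into $Y^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-tY}dt$ and substitute $v=t/(1+2t\kappa)$. This gives
\begin{equation}\label{eq:neg}
\E Y^{-s}\le\frac1{\Gamma(s)}\int_0^{1/(2\kappa)}v^{s-1}(1-2\kappa v)^{f/(2\kappa)-s-1}e^{-v\norm{a}^2}dv.
\end{equation}

Suppose that $f\ge3\kappa$ and $s=1/2$. The middle factor is at most $e^{-(f-3\kappa)v}$, and $\E Y=\norm{a}^2+f$. This proves the first bound. Also $\E e^{-tY}\le(1+2t\kappa)^{-3/2}$, which is the Laplace transform of $\kappa\chi_3^2$. Hence $\E Y^{-1/2}\le\sqrt{2/(\pi\kappa)}$.

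Suppose that $\E Y=1$. Then $\operatorname{Var}Y=4\norm{Ba}^2+2\tr B^4\le4\kappa$, which bounds $\E Y^2$. For $s=1/4$, the middle factor in~\eqref{eq:neg} is at most $e^{-(f-\kappa)v}(1-2\kappa v)^{-3/4}$. Since $e^{x/2}(1-x)^{-3/4}\le1+2x(1-x)^{-3/4}$ for $0\le x<1$, we obtain
\[
\E Y^{-1/4}\le1+\frac{4\kappa}{\Gamma(1/4)}\int_0^{1/(2\kappa)}v^{1/4}e^{-v}(1-2\kappa v)^{-3/4}dv.
\]
Splitting at $v=1/(4\kappa)$ shows that the integral is bounded uniformly in $\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anytime}]
Let $V_k=x_k^\T Px_k$, which is positive almost surely. Given $x_k$, apply the first part of Proposition~\ref{prop:gauss} with $a=P^{1/2}Ax_k$ and $B=\tau R_kP^{1/2}$. The hypothesis says that $\E Y-3\kappa\ge\nu^2V_k$. Thus $\nu^k(V_k/\norm{P})^{-1/2}$ is a nonnegative supermartingale. The same proposition, with $a=0$ and $B=P^{1/2}$, shows that its initial mean is at most one. By Ville's maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta$. Since $R_k^2\ge V_k/\norm{P}$, the claim follows.
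\end{proof}

From now on $A$ is symmetric. The next proposition shows that a quadratic martingale is unlikely to become small, provided that the noise it absorbs is bounded on average.

\begin{prop}\label{prop:mart}
Let $S_0,\dots,S_L\succ0$ satisfy $S_k=AS_{k+1}A+\tau^2(\tr S_{k+1})I$, so that $Z_k=x_k^\T S_kx_k$ is a martingale. Put $\kappa_k=\tau^2R_k^2\norm{S_{k+1}}/Z_k$. Suppose that, for all $j<L$ and all $x_j\neq0$,
\begin{equation}\label{eq:carleson}
\E\Big[\sum_{k=j}^{L-1}\kappa_kZ_k\,\Big|\,x_j\Big]\le3Z_j.
\end{equation}
Then $\E[(Z_L/Z_0)^{-c}\mid x_0]\le e$ for a universal constant $c>0$.
\end{prop}
\begin{proof}
Given $x_k$, the ratio $Z_{k+1}/Z_k$ is a variable $Y$ as in Proposition~\ref{prop:gauss}, with mean one and $\kappa=\kappa_k\le1$. Condition on $x_j$, and put $W=Z_L/Z_j$ and $\Sigma_j=\sum_{k=j}^{L-1}\kappa_k$. Iterating the one-step bounds gives
\begin{equation}\label{eq:two}
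\E\big[W^2e^{-4\Sigma_j}\big]\le1,\qquad\E\big[W^{-1/4}e^{-C_1\Sigma_j}\big]\le1,
\end{equation}
where $C_1$ is universal. The martingale property and~\eqref{eq:carleson} give $\E W=1$ and $\E[W\Sigma_j]\le3$. Hence $\E[W;\Sigma_j\le6]\ge1/2$. By the Cauchy--Schwarz inequality and~\eqref{eq:two},
\[
\tfrac14\le\E[W^2;\Sigma_j\le6]\;\Prob(\Sigma_j\le6)\le e^{24}\,\Prob(\Sigma_j\le6).
\]
Thus $\Prob(\Sigma_j>6\mid x_j)\le1-c_0$ for every $j$ and $x_j$, where $c_0=e^{-24}/4$.

Now condition on $x_0$. For $i\ge1$, let $t$ be the first index with $\sum_{k<t}\kappa_k>7(i-1)$. This sum is at most $7(i-1)+1$, so $\Sigma_0>7i$ forces $\Sigma_t>6$. The strong Markov property and induction give $\Prob(\Sigma_0>7i)\le(1-c_0)^i$. By H\"older's inequality and~\eqref{eq:two}, for $0<\theta<1$,
\[
\E(Z_L/Z_0)^{-\theta/4}\le\big(\E e^{\theta C_1\Sigma_0/(1-\theta)}\big)^{1-\theta}.
\]
The right side is at most $e$ for a sufficiently small universal $\theta$.
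\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Take $S_k=\mu^{-2k}P_\mu$. By~\eqref{eq:secular}, these matrices satisfy the recursion in Proposition~\ref{prop:mart}. Let $v$ be a unit eigenvector of $A$ with eigenvalue $\pm h$. It is a top eigenvector of every $S_k$, so $z_k:=\norm{S_k}\ip{v}{x_k}^2\le Z_k$. Moreover,
\[
\E[z_{k+1}\mid x_k]=\norm{S_{k+1}}\big(h^2\ip{v}{x_k}^2+\tau^2R_k^2\big)=(1-\zeta)z_k+\kappa_kZ_k.
\]
Summing over $k$, we find that for $L\le1/\zeta$,
\[
\E\Big[\sum_{k=j}^{L-1}\kappa_kZ_k\,\Big|\,x_j\Big]\le\E\Big[z_L+\zeta\sum_{k=j}^{L-1}z_k\,\Big|\,x_j\Big]\le2Z_j.
\]
Thus~\eqref{eq:carleson} holds on every block of at most $\lfloor1/\zeta\rfloor$ steps. At most $1+2\zeta K$ such blocks cover the $K$ steps, and applying Proposition~\ref{prop:mart} to each in turn gives
\[
\E(Z_K/Z_0)^{-c}\le e^{1+2\zeta K}.
\]
By Markov's inequality, $Z_K/Z_0\ge\exp(-C\zeta K-C\log(2/\delta))$ with probability at least $1-\delta/2$. Also $|\ip{v}{x_0}|\ge\delta/2$ with probability at least $1-\delta/2$. The lemma follows from
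\[
R_K^2\ge\frac{Z_K}{\norm{S_K}}\ge\mu^{2K}\,\frac{Z_K}{Z_0}\,\ip{v}{x_0}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of~\eqref{eq:last}]
Here $A=H$. Dividing $H$ and $\tau$ by $h$ does not change the directions $e_k$, so we may assume that $h=1$. Let $L$ be the largest integer not exceeding $K$ with $\mu^{2L}\le3$. By~\eqref{eq:sandwich}, $\log\mu\le\frac{32}{15}\eps/M$. Hence $L\ge\lfloor M/(4\eps)\rfloor\ge\max\{1,M/(8\eps)\}$. We condition on $e_{K-L}=x$ and study the recursion started from $x$ for $L$ steps. Let $v$ be as in the previous proof.

Recall $Q_i$, $D$ and $F_i=\tr Q_i$ from Lemma~\ref{lem:second}. Put $U_0=1$ and $U_i=\tau^2F_{i-1}$ for $i\ge1$. Unrolling~\eqref{eq:Q} gives $Q_i=\sum_{j\le i}U_{i-j}H^{2j}$. Therefore
\[
r_i:=x^\T Q_ix=\sum_{j\le i}d_jU_{i-j},\qquad q_i:=\norm{Q_i}=\sum_{j\le i}U_j,\qquad\text{where }d_j=\norm{H^jx}^2.
\]
We have $1\le q_i\le F_i\le n\mu^{2i}$. Since $q_i$ is an entry of $D^i\one$, the Cauchy--Schwarz inequality for the form $D^i$ also gives $q_i^2\le\mu^{2i}F_i$.

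We first bound $R_L^2$ from below. Take $S_k=Q_{L-k}$, so that $Z_0=r_L$ and $Z_L=R_L^2$. For $i<L$, since $q_i$ is increasing,
\[
\tau^2\sum_{k\le i}U_kq_{i-k}\le\tau^2q_i^2\le3U_{i+1}.
\]
Convolving with the sequence $d_j$ gives $\tau^2\sum_{k<l}r_kq_{l-1-k}\le3r_l$ for all $l\le L$ and every starting vector. This is~\eqref{eq:carleson} with $l=L-j$. By Proposition~\ref{prop:mart} and Markov's inequality,
\begin{equation}\label{eq:den}
R_L^2\ge\delta^Cr_L\quad\text{with probability at least }1-\delta/8.
\end{equation}

Next we bound $r_L$ from below. If $L<K$, then $\mu^{2L+2}>3$. Since $\mu^2=\norm{D}\le1+n\tau^2$, this gives $r_L\ge U_L\ge\tau^2\ge1/(2nL)$. If $L=K$, then $x=x_0/\norm{x_0}$ and $r_L\ge d_L\ge\ip{v}{x}^2$. This is at least $(\delta/8)^3/n$ with probability at least $1-\delta/4$, by considering $|\ip{v}{x_0}|$ and $\norm{x_0}^2$ separately. In either case, except with probability $\delta/4$, we have $r_L\ge\vartheta:=(\delta/8)^3/(2nL)$.

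Put $\eta=(2/L)\log(3nL/\vartheta)$. We claim that $r_L-r_{L+1}\le2\eta r_L$. We may assume that $\eta<1$. Separating the eigenvalues of $H^2$ that are below $1-\eta$ shows that
\[
d_{j+1}\ge(1-\eta)d_j-e^{-\eta L/2}\qquad\text{for }j\ge L/2.
\]
The sequence $F_i=\one^\T D^i\one$ is log-convex, so $F_i/F_{i-1}\ge(F_i/F_0)^{1/i}\ge n^{-1/i}$. Hence
\[
U_{i+1}\ge(1-\eta)U_i\qquad\text{for }i>L/2.
\]
Map the term $d_jU_i$ of $r_L$, where $i+j=L$, to the term $d_{j+1}U_i$ of $r_{L+1}$ if $j\ge i$, and to $d_jU_{i+1}$ otherwise. This map is injective, and so
\[
r_{L+1}\ge(1-\eta)r_L-e^{-\eta L/2}q_L\ge(1-\eta)r_L-\vartheta/L\ge(1-2\eta)r_L.
\]
This proves the claim.

Finally, $r_{L+1}=\E\norm{Hx_L}^2+n\tau^2r_L$. It follows that
\[
\E\big[R_L^2-\norm{Hx_L}^2\big]=n\tau^2r_L+r_L-r_{L+1}\le(n\tau^2+2\eta)\,r_L.
\]
Markov's inequality at level $\delta/8$, together with~\eqref{eq:den}, gives $1-\norm{He_K}^2\le\delta^{-C}(n\tau^2+\eta)$. The total failure probability is at most $\delta/2$. The lower bound on $L$ gives $\eta\le C(\eps/M)\log(nM/(\eps\delta))$. Undoing the normalization, and recalling that $n\tau^2=\sigma^2/m$, we obtain~\eqref{eq:last}.
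\end{proof}

\end{document}
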